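\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\begin{document}

\title{Generic isolated efficiency in convex multiobjective SIP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine when a typical linear perturbation of the objectives of a convex multiobjective semi-infinite program makes all its proper efficient solutions isolated. For $n\geq2$ variables and $p$ objectives with locally $\alpha$-H\"older gradients, this happens for every problem and almost every perturbation if and only if $p\geq2n$ and $\alpha\geq(n-1)/(2p-3n+1)$. The same threshold governs the Maeda objective qualification and the equivalence of the strong and the perturbed Karush-Kuhn-Tucker conditions. Below it, there are problems for which all small perturbations fail. Density of the isolated efficient values in the Pareto front, on compact feasible sets, requires only $p\geq n+1$ and no smoothness.
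\end{abstract}

\section{Introduction}

Consider the multiobjective semi-infinite programming (MOSIP) problem
\[
(P)\qquad\text{minimize } f(x)=(f_1(x),\ldots,f_p(x))\ \text{ subject to } g_t(x)\leq0,\ t\in T,
\]
where $n,p\geq2$, the objectives $f_i:\R^n\to\R$, $i\in I:=\{1,\ldots,p\}$, are convex, and the constraint functions are proper, convex and lower semicontinuous (lsc). The feasible set $S$ is assumed nonempty. Each $p\times n$ matrix $C$, with rows $c_1',\ldots,c_p'$, defines a perturbed problem
\[
(P_C)\qquad\text{minimize } f^C(x):=f(x)+Cx\ \text{ subject to } g_t(x)\leq0,\ t\in T.
\]
We compare two kinds of efficient solutions $\widehat x\in S$:
\begin{itemize}
\item $\widehat x$ is \emph{proper efficient} if it minimizes $\lambda'f$ on $S$ for some $\lambda\in\R^p_{++}$. For convex data this is equivalent to Geoffrion's definition \cite{GEO}.
\item $\widehat x$ is \emph{isolated efficient}, with constant $\nu>0$, if
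\[
\max_{i\in I}\{f_i(x)-f_i(\widehat x)\}\geq\nu\|x-\widehat x\|,\quad\forall x\in S.
\]
\end{itemize}
The first kind is what weighted sum methods compute. The second kind remains efficient under perturbations with small Lipschitz constant. Despite the name, it need not be unique: if the objectives are $\pm x_1,\ldots,\pm x_n$, every feasible point is isolated efficient.

Goberna and Kanzi \cite{GK} study efficiency through a strong Karush-Kuhn-Tucker (KKT) condition, and isolated efficiency through a perturbed one. They use $(P_C)$ to explain the stability of isolated solutions. Just one of their qualifications, the Maeda objective qualification (MOQ), depends on the objectives alone, which are the data that $C$ perturbs. This suggests our question. \emph{For typical $C$, does $(P_C)$ satisfy the MOQ everywhere, so that the two KKT conditions, and the two kinds of solutions, coincide?}

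Let $\mathcal K^\alpha$, $0<\alpha\leq1$, be the class of mappings on $\R^n$ whose components are convex and differentiable, with gradients that are $\alpha$-H\"older on bounded sets. We prove that the answer is affirmative for all $f\in\mathcal K^\alpha$ exactly when
\begin{equation}\label{thr}
p\geq2n\qquad\text{and}\qquad\alpha\geq\alpha_*:=\frac{n-1}{2p-3n+1}.
\end{equation}
The critical exponent itself is included, and no constraint qualification is needed. In particular, no number of objectives suffices for all continuously differentiable convex data.

We have not found this question in the literature. The nearest works are the following.
\begin{itemize}
\item \cite{GGR}, \cite{GLP}, \cite{ZSK} and \cite{RS} relate isolated, robust and proper efficiency at a given point. By \cite[Corollary 3.2]{RS}, the norm-based robust solutions of a convex problem are its isolated efficient ones, so our results apply to them too.
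\item For $C^2$ mappings and $p\geq2n$, almost every $f^C$ is an immersion. This goes back to Whitney \cite{W36}, and the argument also covers Lipschitz gradients. Ichiki \cite{ICH} estimates the dimension of the exceptional set for $C^r$ data, $r\geq2$. Generic linear perturbations are applied to smooth strongly convex problems in \cite{HAM} and \cite{ICH}, and to the Clarke transversality of differences of convex (DC) functions in \cite{DCM}.
\item The graph of the subdifferential of one convex function has dimension $n$ \cite{MIN}. Fu, Pokorn\'y and Rataj \cite{FPR} proved the same for one DC function.
\end{itemize}
For H\"older gradients, the classical dimension count requires $\alpha>n/(p-n+1)$, which is always more restrictive than (\ref{thr}). On the other hand, the results in the last item might suggest that convexity makes smoothness irrelevant. We show that they do not extend to the joint gradient of several convex functions, and we find the bound that replaces them.

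Section 2 relates the MOQ to the KKT conditions. Section 3 shows that (\ref{thr}) is necessary. Section 4 estimates the size of the set of Jacobian matrices, and Section 5 deduces that (\ref{thr}) is sufficient. Section 6 treats density for nonsmooth objectives.

\section{Objective qualification and KKT conditions}

A prime on a vector or matrix denotes transposition. We use Euclidean norms, also for matrices, unless otherwise indicated. The closed unit ball of $\R^n$ is $\B_n$, and $B(z,r)$ is the closed ball with center $z$ and radius $r$. We split vectors as $x=(x_1,\tilde x)\in\R\times\R^{n-1}$ and write $e_1=(1,0)$ and $\one=(1,\ldots,1)$. The symbols $h^*$, $Df$, $\vol$ and $\mathcal H^\kappa$ stand for the Fenchel conjugate, the Jacobian matrix, Lebesgue measure and Hausdorff measure. For a $p\times n$ matrix $\Xi$, let $\sigma(\Xi):=\min_{\|d\|=1}\|\Xi d\|$. Throughout,
\[
m:=p-n+1,\qquad\kappa(\alpha):=1+\frac{(n-1)(1+\alpha)}{2\alpha}.
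\]
For $0<\alpha<1$, condition (\ref{thr}) is equivalent to $\kappa(\alpha)\leq m$.

Let $\widehat x\in S$. As in \cite{GK}, $F_*(\widehat x)$ is the convex hull of $\bigcup_i\partial f_i(\widehat x)$, and $G_*(\widehat x)$ is the convex cone, containing $0$, generated by the subgradients of the active constraints. It is contained in the normal cone $N(S,\widehat x)$. We use three conditions from \cite{GK}:
\begin{itemize}
\item The \emph{strong KKT condition}: $0\in\sum_i\lambda_i\partial f_i(\widehat x)+G_*(\widehat x)$ for some $\lambda\in\R^p_{++}$.
\item The \emph{perturbed KKT condition}: $0\in\operatorname{int}(F_*(\widehat x)+G_*(\widehat x))$.
\item The \emph{MOQ}, which we need only for differentiable objectives. It then says that $Df(\widehat x)$ has rank $n$ \cite[Proposition 1]{GK}.
\end{itemize}
The next lemma collects standard arguments (cf.\ \cite{GK}, \cite{ZSK}).

\begin{lemma}[Connections between the conditions]\label{basic}
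Let $\widehat x\in S$.

$(i)$ If $\widehat x$ is isolated efficient, then $0\in\operatorname{int}(F_*(\widehat x)+N(S,\widehat x))$ and $\widehat x$ is proper efficient. The perturbed KKT condition implies the strong one.

$(ii)$ Let $\lambda\in\R^p_{++}$, with $\sum_i\lambda_i=1$, and $\xi_i\in\partial f_i(\widehat x)$ satisfy $\zeta:=-\sum_i\lambda_i\xi_i\in N(S,\widehat x)$. If the matrix $\Xi$ with rows $\xi_i'$ has rank $n$, then $\widehat x$ is isolated efficient with constant $\nu=\sigma(\Xi)\min_i\lambda_i/\sqrt p$. If moreover $\zeta\in G_*(\widehat x)$, the perturbed KKT condition holds.
\end{lemma}

\begin{proof}
$(i)$ For $\|w\|\leq\nu$, the point $\widehat x$ minimizes $\max_i\{f_i(x)-f_i(\widehat x)\}-w'x$ on $S$, so $w\in F_*(\widehat x)+N(S,\widehat x)$. Now let $0\in\operatorname{int}(F_*(\widehat x)+Z)$, where $Z$ is $N(S,\widehat x)$ or $G_*(\widehat x)$, and pick $\xi_i\in\partial f_i(\widehat x)$. For small $t>0$ we have $-t\sum_i\xi_i\in F_*(\widehat x)+Z$. Hence $0\in\sum_i(\lambda_i+t)\partial f_i(\widehat x)+Z$ for some $\lambda_i\geq0$, which gives both conclusions.

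$(ii)$ Let $\zeta'd\leq0$ and $M:=\max_i\xi_i'd$. Since $\sum_i\lambda_i\xi_i'd\geq0$, we have $M\geq0$ and $\lambda_i\xi_i'd\geq-M$ for all $i$. Thus $\|\Xi d\|\leq\sqrt p\,M/\min_i\lambda_i$, and so $M\geq\nu\|d\|$. Taking $d=x-\widehat x$, $x\in S$, proves the first claim. If $\zeta\in G_*(\widehat x)$ and the perturbed KKT condition failed, separation would give $d\neq0$ with $\zeta'd\leq0$ and $M\leq0$, a contradiction.
\end{proof}

\section{Necessary conditions for generic isolated efficiency}

We first construct convex functions whose directional derivatives jointly fill a cube, for all directions near $e_1$. Summing rescaled bumps over a Cantor set is the classical way of building counterexamples of Sard type, after Whitney \cite{W35}. Here the boxes must be thin, and the concavity of the bumps must be compensated.

\begin{lemma}[Filling a cube]\label{fill}
Suppose that $1\leq m\leq n$, or that $0<\alpha<1$ and $1\leq m<\kappa(\alpha)$. Then there exist $\psi:\R^n\to\R^m$ in $\mathcal K^\alpha$ and $\eta>0$ such that the equation $D\psi(x)d=w$ has a solution $x\in[-1,1]^n$ whenever $d=(1,\tilde d)$, $\|\tilde d\|\leq\eta$ and $\|w\|\leq\eta$.
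\end{lemma}

\begin{proof}
If $m\leq n$, take $\psi_i(x)=\|x\|^2+x_1x_i$. The linear map $x\mapsto D\psi(x)d$ is onto for $d=e_1$ and depends continuously on $d$, which suffices. In the other case, fix $\beta\in(\alpha,1)$ with $m<\kappa(\beta)$.

\smallskip\noindent\textbf{Step 1.} \emph{Parameters.}
Fix a smooth function $\chi$ supported in $[-\frac32,\frac32]^n$ with $\chi(x)=x_1$ on $[-1,1]^n$. Choose $K_0\geq1$ with $3\|\nabla^2\chi\|\leq K_0$. Fix a smooth convex $e:\R\to\R$ such that $e=0$ on $(-\infty,-2]$, $e''\geq K_0$ on $[-\frac32,\frac32]$ and $e''=0$ on $[2,\infty)$. Let $K_1$ bound $e'$ and $e''$. For a large integer $\ell$, put
\[
\delta:=\frac1{2\ell},\qquad r:=\delta^{1/\beta},\qquad s:=\sqrt{2\delta r},\qquad\tilde\ell:=\Big\lfloor\frac1{2s}\Big\rfloor .
\]
The slab $\Omega:=\{\omega\in[-3,3]^m\mid|\omega_1|\leq10K_1\delta\}$ contains a $\delta/2$-net for $\|\cdot\|_\infty$ with $O(\delta^{1-m})$ points, while $\tilde\ell^{\,n-1}$ is of order $\delta^{1-\kappa(\beta)}$. Fix $\ell$ so large that the net has at most $\tilde\ell^{\,n-1}$ points, $10K_1\delta\leq1$ and $r\leq\delta/2$. Then $r\leq s\leq\delta$.

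Start from the interval $[-1,1]$ and the cube $[-1,1]^{n-1}$, both of level $0$. Divide each interval of level $k$ into $\ell$ equal \emph{parts}. Its \emph{children}, of level $k+1$, are the intervals of half-length $r^{k+1}$ concentric with these parts. Likewise, divide each cube of level $k$ into $\tilde\ell^{\,n-1}$ equal cubes, and take as its children the concentric cubes of half-side $s^{k+1}$. Each child stays in its part when dilated by $2$ about its center. Write $a_X$ and $a_Y$ for the centers of an interval $X$ and a cube $Y$. Attach vectors $\omega_Y\in\Omega$ to the children $Y$ of every cube so that they exhaust the net.

\smallskip\noindent\textbf{Step 2.} \emph{The functions.}
For $k\geq1$, with sums over the intervals and cubes of level $k$, define
\[
\Theta_k(x):=(\delta r)^k\sum_{X,Y}\chi\Big(\frac{x_1-a_X}{r^k},\frac{\tilde x-a_Y}{s^k}\Big)\omega_Y,\qquad
E_k(x_1):=(\delta r)^k\sum_Xe\Big(\frac{x_1-a_X}{r^k}\Big).
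\]
Set $E:=\sum_kE_k$ and
\[
\psi(x):=\sum_{k\geq1}\Theta_k(x)+\big(E(x_1)+K_0\|\tilde x\|^2\big)\one .
\]
The terms of $\Theta_k$ have disjoint supports, so $D\Theta_k=O(\delta^k)$ and $D^2\Theta_k=O((\delta/r)^k)$. Also $0\leq E_k'\leq K_12^{-k}$ and $0\leq E_k''\leq K_1(\delta/r)^k$. Thus the series converge in $C^1$ on bounded sets.

The second derivative of a component of $\Theta_k$ in a direction $v$ is at least
\[
-K_0\big((\delta/r)^kv_1^2+2^{-k}\|\tilde v\|^2\big),
\]
and $E_k''\geq K_0(\delta/r)^k$ on the support of $\Theta_k$. Hence the components of $\psi$ are limits of convex functions, and so are convex.

By interpolation, the $\alpha$-H\"older seminorm of $D\Theta_k$ is $O(\delta^kr^{-\alpha k})=O(r^{(\beta-\alpha)k})$, which is summable. An interval of length $r^k$ meets at most one interval of level $k$. The increment of $E'$ on it is therefore at most
\[
K_1\sum_{j\leq k}(\delta/r)^jr^k+K_1\sum_{j>k}\ell^{j-k}\delta^j\leq3K_1\delta^k=3K_1r^{\beta k}.
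\]
So $E'$ is $\beta$-H\"older and $\psi\in\mathcal K^\alpha$.

A part of an interval $X$ of level $k\geq1$ has length $4\delta r^k$. The same computation bounds the increment of $E'$ on it by $8K_1\delta^{k+1}+2K_1\delta^{k+1}$. Moreover, the continuous function $E'$ increases by at least $\delta^k$ on each half of $X$. Consequently, for every $\tau\in[-\delta^k,\delta^k]$, some child $X^+$ of $X$ satisfies
\begin{equation}\label{child}
|E'(a_{X^+})-E'(a_X)-\tau|\leq10K_1\delta^{k+1}.
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Solving the equation.}
Let $\|w\|_\infty\leq\delta$ and $4K_0\|\tilde d\|_1\leq\delta^2$. Fix an interval $X_1$ of level $1$, independent of $w$ and $\tilde d$, and let $Y_0$ be the cube of level $0$. We choose nested intervals $X_k$ and nested cubes $Y_k$ so that
\[
R_k:=w-\sum_{j=1}^{k-1}\delta^j\omega_{Y_j}-\big(E'(a_{X_k})-E'(a_{X_1})+2K_0\tilde d'a_{Y_{k-1}}\big)\one
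\]
satisfies $\|R_k\|_\infty\leq\delta^k$. This holds for $R_1=w$. Given $X_k$ and $Y_{k-1}$, choose $X_{k+1}$ by (\ref{child}), with $\tau$ the first coordinate of $R_k$. Then
\[
\delta^{-k}\big[R_k-\big(E'(a_{X_{k+1}})-E'(a_{X_k})\big)\one\big]\in\Omega .
\]
Choose a child $Y_k$ of $Y_{k-1}$ with $\omega_{Y_k}$ within $\delta/2$ of this vector. It follows that
\[
\|R_{k+1}\|_\infty\leq\tfrac12\delta^{k+1}+2K_0\|\tilde d\|_1s^{k-1}\leq\delta^{k+1}.
\]
Let $x$ be the common point of the boxes $X_k\times Y_k$. Then $D\Theta_k(x)d=\delta^k\omega_{Y_k}$ for all $k$, so $R_k\to0$ gives $D\psi(x)d=w+E'(a_{X_1})\one$. Subtracting $E'(a_{X_1})x_1$ from each component of $\psi$ finishes the proof.
\end{proof}

\begin{theorem}[Stable failure below the threshold]\label{nec}
Suppose that (\ref{thr}) fails. Let $T$ be the unit sphere of $\R^n$ and $g_t(x)=t'x-n$, so that $S=n\B_n$. Then there is $f\in\mathcal K^\alpha$ such that, for every $C$ near $0$, $(P_C)$ has a proper efficient solution that is not isolated efficient. At this solution the strong KKT condition holds, while the MOQ and the perturbed KKT condition fail.
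\end{theorem}

\begin{proof}
It suffices to find $\widehat x\in\operatorname{int}S$, $\lambda\in\R^p_{++}$ and $d\neq0$ with
\begin{equation}\label{bad}
\lambda'Df^C(\widehat x)=0,\qquad Df^C(\widehat x)d=0 .
\end{equation}
Indeed, the first equation gives proper efficiency and the strong KKT condition. The second puts all the gradients in $d^\perp$. As $N(S,\widehat x)=\{0\}$, the remaining claims follow from the definitions and Lemma \ref{basic}$(i)$.

If $p<n$, take $f_i(x)=\|x\|^2$ and let $\widehat x$ minimize $\sum_if_i^C$. If $p\geq n$, Lemma \ref{fill} applies, and we set
\[
f_i(x):=\varepsilon\psi_i(x)-(x_2+\cdots+x_n)\quad(i\leq m),\qquad f_{m+j}(x):=x_{j+1}\quad(1\leq j\leq n-1).
\]
For $\varepsilon=0$ and $C=0$, the convex hull of the partial gradients $\nabla_{\tilde x}f_i^C(x)$ is a neighborhood of $0$ in $\R^{n-1}$. Fix $\varepsilon>0$ so small that this persists for all $x\in[-1,1]^n$ and all small $C$.

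The last $n-1$ equations of $Df^C(x)d=0$, with $d=(1,\tilde d)$, do not involve $x$. For small $C$ they have a solution $\tilde d=O(\|C\|)$. The first $m$ equations then read $D\psi(x)d=w$, where $w=O(\|C\|)$ does not depend on $x$. Lemma \ref{fill} provides a solution $\widehat x\in[-1,1]^n\subset\operatorname{int}S$. By the choice of $\varepsilon$, there is $\lambda\in\R^p_{++}$ with $\sum_i\lambda_i\nabla_{\tilde x}f_i^C(\widehat x)=0$. The row $\lambda'Df^C(\widehat x)$ annihilates $d$ and $\{0\}\times\R^{n-1}$, so (\ref{bad}) holds.
\end{proof}

\section{Jacobian sets of convex objectives}

In this section $0<\alpha<1$ and $f\in\mathcal K^\alpha$. Put $q:=1+1/\alpha>2$ and $\kappa:=\kappa(\alpha)=1+q(n-1)/2$.

\begin{theorem}[Size of the Jacobian set]\label{jac}
Let $K\subset\R^n$ be compact. Whatever the number of objectives:

$(i)$ $Df(K)$ can be covered by $O(\delta^{-\kappa})$ balls of radius $\delta$, as $\delta\downarrow0$.

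$(ii)$ $\mathcal H^\kappa(Df(K))=0$.
\end{theorem}

Statement $(ii)$ is what settles the critical exponent. The proof combines Minty's parametrization \cite{MIN} with volume estimates for sublevel sets and affine rescaling. The latter two tools are familiar from the Monge-Amp\`ere equation, where Mooney \cite{MOO} used such volume estimates to bound the Hausdorff measure of singular sets. We need the following known facts.
\begin{itemize}
\item[(F1)] If $\mu$ is a Radon measure on a Euclidean space and $\limsup_{r\downarrow0}r^{-\kappa}\mu(B(z,r))\geq t>0$ for all $z\in A$, then $t\,\mathcal H^\kappa(A)\leq2^\kappa\mu(A)$ \cite[Theorem 6.9]{MAT}.
\item[(F2)] For such a measure, $\mu$-almost every point is a Lebesgue point of a given bounded Borel function \cite[Section 1.7]{EG}.
\item[(F3)] If finite convex functions $\varphi^k$ converge locally uniformly on $\R^n$ to $\varphi$, then $(\varphi^k)^*$ epi-converges to $\varphi^*$. In particular, $\varphi^*(v)\leq\liminf_k(\varphi^k)^*(v^k)$ whenever $v^k\to v$, and the convergence is uniform on compact subsets of $\operatorname{int}\operatorname{dom}\varphi^*$ \cite[Theorems 7.17 and 11.34]{RW}.
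\item[(F4)] If finite convex functions $\varphi^k$ converge pointwise to a finite function $\varphi$ on an open convex set containing a compact set $V$, then $\partial\varphi(V)$ is compact and $\partial\varphi^k(V)\subseteq\partial\varphi(V)+\B_n$ for large $k$ \cite[Theorems 24.5 and 24.7]{ROC}.
\end{itemize}

Define
\[
h_0:=\tfrac12\|\cdot\|^2+\sum_{i\in I}f_i,\qquad h_j:=h_0+f_j\quad(j\in I),\qquad\Phi:=(\nabla h_0,\ldots,\nabla h_p).
\]
Below, $j$ and $l$ range over $\{0,\ldots,p\}$. Since $Df$ is a linear function of $\Phi$, it is enough to prove the theorem for $\Phi(K)$. Each $\nabla h_j$ is a homeomorphism of $\R^n$ with $1$-Lipschitz inverse $\nabla h_j^*$. Let $\mu_j$ be the image of Lebesgue measure under $\Phi\circ\nabla h_j^*$. The $j$th component of this map is the identity, so $\mu_j$ is a Radon measure.

Given $x_0\in K$, put $z_0:=\Phi(x_0)$ and $k_j(x):=h_j(x_0+x)-h_j(x_0)-\nabla h_j(x_0)'x$. Then
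\begin{equation}\label{ball}
\mu_j(B(z_0,r))=\vol U_j(r),\qquad U_j(r):=\Big\{u\;\Big|\;\sum_l\|\nabla k_l(\nabla k_j^*(u))\|^2\leq r^2\Big\}.
\end{equation}
The functions $k_j-\frac12\|\cdot\|^2$, $k_l-k_0$ and $2k_j-k_l$ are convex, and vanish at $0$ together with their gradients. Hence
\begin{equation}\label{comp}
k_0\leq k_l\leq2k_j,\qquad x'\nabla k_l(x)\leq2x'\nabla k_j(x),\qquad0\leq k_j^*(u)\leq\tfrac12\|u\|^2 .
\end{equation}
There is $L\geq1$, independent of $x_0\in K$, such that $k_j(x)\leq L\|x\|^{1+\alpha}$ on $\B_n$. Testing the definition of $k_j^*(u)$ at $x=(\|u\|/2L)^{1/\alpha}u/\|u\|$ gives
\begin{equation}\label{low}
k_j^*(u)\geq c\|u\|^q\quad\text{on }\B_n,\qquad c:=\tfrac12(2L)^{-1/\alpha}.
\end{equation}

\begin{lemma}[Mass of a ball]\label{mass}
For $0<\delta\leq1$, let $\varepsilon_j(\delta):=\min_{\|u\|=\delta}k_j^*(u)$ and $W_j(\delta):=\{u\mid k_j^*(u)\leq\varepsilon_j(\delta)\}$. Put $\rho:=2\sqrt{p+1}$. Then $W_j(\delta)\subseteq\delta\B_n$ and
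\[
2^n\mu_j(B(z_0,\rho\delta))\geq\vol W_j(\delta)\geq a\,\delta\,\varepsilon_j(\delta)^{(n-1)/2}\geq a\,c^{(n-1)/2}\delta^\kappa,
\]
where $a>0$ depends only on $n$.
\end{lemma}

\begin{proof}
Write $\varepsilon=\varepsilon_j(\delta)>0$ and $W=W_j(\delta)$. By convexity, $k_j^*(u)\geq\varepsilon\|u\|/\delta$ for $\|u\|\geq\delta$, so $W\subseteq\delta\B_n$. The convex set $W$ contains a point of norm $\delta$ and, by (\ref{comp}), the ball $\sqrt\varepsilon\,\B_n$. It thus contains a cone of height $\delta$ over a disc of radius $\sqrt\varepsilon$. This and (\ref{low}) give the last two inequalities.

Let $u\in\frac12W$, $x:=\nabla k_j^*(u)$ and $w:=\nabla k_l(x)$. Then $x'u\leq k_j^*(2u)-k_j^*(u)\leq\varepsilon$. By (\ref{comp}),
\[
2k_j^*(w/2)\leq k_l^*(w)=x'w-k_l(x)\leq2x'u\leq2\varepsilon .
\]
So $w\in2W$ and $\|w\|\leq2\delta$. Therefore $\frac12W\subseteq U_j(\rho\delta)$, and (\ref{ball}) gives the first inequality.
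\end{proof}

\begin{proof}[Proof of Theorem \ref{jac}]
$(i)$ By Lemma \ref{mass}, a disjoint family of balls of radius $\rho\delta$ centered in $\Phi(K)$ has $O(\delta^{-\kappa})$ members. The doubles of the balls in a maximal family cover $\Phi(K)$.

$(ii)$ Assume that $\mathcal H^\kappa(\Phi(K))>0$. We rescale at a typical point and show that, in the limit, all the functions are quadratic along one family of parallel hyperplanes. This will put too much mass in small balls.

\smallskip\noindent\textbf{Step 1.} \emph{Choice of the point.}
Let $A_j(u)$ be the derivative of $\nabla h_j^*$ at $u$ if it exists, and $0$ otherwise. This bounded Borel function is the distributional Hessian of $h_j^*$. By Lemma \ref{mass} and (F1), every $\mu_j$-null subset of $\Phi(K)$ is $\mathcal H^\kappa$-null. By (F1) again, the set of $z\in\Phi(K)$ with $\limsup_{r\downarrow0}r^{-\kappa}\mu_j(B(z,r))=\infty$ is $\mathcal H^\kappa$-null. Apply (F2) to $\mu_j$ and to the composition of $A_j$ with the $j$th projection. We obtain $x_0\in K$ and $M>0$ such that, for all $j$ and with $u_j:=\nabla h_j(x_0)$,
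\begin{gather}
\vol U_j(r)\leq Mr^\kappa\qquad(0<r\leq\rho),\label{dens}\\
\int_{U_j(r)}\|A_j(u_j+u)-A_j(u_j)\|\,du=o(r^\kappa)\qquad(r\downarrow0).\label{leb}
\end{gather}
By (\ref{low}), (\ref{dens}) and Lemma \ref{mass}, there is $M_1\geq1$ with
\begin{equation}\label{two}
c\delta^q\leq\varepsilon_0(\delta)\leq M_1\delta^q,\qquad\vol W_0(\delta)\leq M_1\delta^\kappa\qquad(0<\delta\leq1).
\end{equation}

\smallskip\noindent\textbf{Step 2.} \emph{Rescaling.}
Choose $u^\delta$ with $\|u^\delta\|=\delta$ and $k_0^*(u^\delta)=\varepsilon_0(\delta)$. Let $O_\delta$ be an orthogonal matrix with first column $u^\delta/\delta$, and put
\[
L_\delta:=O_\delta\operatorname{diag}(\delta,\delta^{q/2},\ldots,\delta^{q/2}).
\]
Then $|\det L_\delta|=\delta^\kappa$ and
\begin{equation}\label{norm}
\|L_\delta v\|^2=\delta^2\big(v_1^2+\delta^{q-2}\|\tilde v\|^2\big).
\end{equation}
The functions
\[
\varphi_j^\delta(y):=\delta^{-q}k_j\big(\delta^q(L_\delta')^{-1}y\big),\qquad H_j^\delta(v):=\delta^{-q}k_j^*(L_\delta v)
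\]
are conjugate to each other, and
\begin{equation}\label{chain}
\nabla k_l(\nabla k_j^*(L_\delta v))=L_\delta\nabla\varphi_l^\delta(\nabla H_j^\delta(v)).
\end{equation}
By (\ref{comp}) and (\ref{two}), they are nonnegative and satisfy
\begin{equation}\label{bounds}
\varphi_0^\delta\leq\varphi_j^\delta\leq2\varphi_0^\delta,\qquad H_j^\delta(0,\tilde v)\leq\tfrac12\|\tilde v\|^2,\qquad H_j^\delta(e_1)\leq M_1 .
\end{equation}

Fix $t\geq M_1$ and let $V:=\{v\mid H_0^\delta(v)\leq t\}$. For small $\delta$, (\ref{two}) gives $L_\delta V\subseteq W_0((t/c)^{1/q}\delta)$. Hence $\vol V\leq M_1(t/c)^{\kappa/q}$, and $|v_1|\leq(t/c)^{1/q}$ on $V$. Given $v\in V$, take $n-2$ orthonormal vectors orthogonal to $e_1$ and $v$, and multiply them by $\sqrt t$. With $0$, $e_1$ and $v$, they are the vertices of a simplex contained in $V$, of volume $\|\tilde v\|t^{(n-2)/2}/n!$. Since $\kappa/q=1/q+(n-1)/2$, we conclude that
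\begin{equation}\label{coer}
V\subseteq M_2t^\theta\B_n,\qquad\theta:=\tfrac1q+\tfrac12<1,
\end{equation}
with $M_2$ independent of $t$ and $\delta$. If $\|y\|\leq t^{1-\theta}/M_2$, then $y'v\leq t$ on $V$, and convexity along rays gives $y'v\leq H_0^\delta(v)$ outside $V$. Thus $\varphi_0^\delta(y)\leq t$.

As $t$ is arbitrary, the functions $\varphi_j^\delta$ are eventually bounded on every ball. From now on, $\delta\downarrow0$ along a sequence for which $O_\delta$ converges and each $\varphi_j^\delta$ converges locally uniformly to a finite convex function $\varphi_j$ \cite[Theorem 10.9]{ROC}. Put $H_j:=\varphi_j^*$. These functions are nonnegative and, by (F3), inherit (\ref{bounds}).

\smallskip\noindent\textbf{Step 3.} \emph{The limits split.}
The convex set $\operatorname{dom}H_j$ contains $e_1$ and $\{0\}\times\R^{n-1}$. Its interior is therefore $J_j\times\R^{n-1}$, for an open interval $J_j\supseteq(0,1)$. Let $V$ be a compact subset of this interior. By (F4), the vectors $\nabla\varphi_l^\delta(\nabla H_j^\delta(v))$, $v\in V$, stay bounded. So (\ref{norm}) and (\ref{chain}) give $L_\delta V\subseteq U_j(r)$ with $r=O(\delta)$, and (\ref{leb}) yields
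\[
\int_V\|A_j(u_j+L_\delta v)-A_j(u_j)\|\,dv\longrightarrow0 .
\]
The Hessian of $H_j^\delta$ with respect to $\tilde v$ is the lower right $(n-1)\times(n-1)$ block of $O_\delta'A_j(u_j+L_\delta v)O_\delta$. Hence the distributional Hessian of $H_j$ with respect to $\tilde v$ is a constant matrix $Q_j$. By continuity,
\[
H_j(t,\tilde v)=\tfrac12\tilde v'Q_j\tilde v+\zeta(t)'\tilde v+\zeta_0(t)\qquad\text{on }J_j\times\R^{n-1}
\]
for some functions $\zeta$ and $\zeta_0$. This expression is convex in $t$ for each $\tilde v$. Replacing $\tilde v$ by $\pm R\tilde v$ and letting $R\to\infty$ shows that $\zeta$ is affine. Since $\varphi_j$ is finite, $H_j$ has bounded sublevel sets, so $Q_j$ is positive definite. Completing the square gives vectors $b_j,\bar b_j$ with
\begin{equation}\label{dual}
H_j(t,\tilde v)=\gamma_j(t)+\tfrac12(\tilde v-tb_j-\bar b_j)'Q_j(\tilde v-tb_j-\bar b_j),
\end{equation}
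where $\gamma_j(t):=H_j(t,tb_j+\bar b_j)\geq0$ for $t\in\R$. Both sides are lsc convex functions, their domains have the same nonempty interior, and they agree there. So (\ref{dual}) holds on $\R^n$. From $H_j(0)=0$ we get $\bar b_j=0$ and $\gamma_j(0)=0$. Conjugating,
\begin{equation}\label{primal}
\varphi_j(y)=\gamma_j^*(y_1+b_j'\tilde y)+\tfrac12\tilde y'Q_j^{-1}\tilde y .
\end{equation}
In particular $\gamma_j^*$ is finite on $\R$, and $\gamma_j^*(0)=0$.

\smallskip\noindent\textbf{Step 4.} \emph{All the vectors $b_j$ are equal.}
Suppose that $b_j\neq b_0$. For $\tau\in\R$, take $\tilde y=\tau(b_0-b_j)/\|b_0-b_j\|^2$ and $y_1=-b_j'\tilde y$. By (\ref{primal}),
\[
\gamma_0^*(\tau)\leq\varphi_0(y)\leq\varphi_j(y)=M_3\tau^2
\]
for a constant $M_3>0$. Hence $H_0(v)\geq\gamma_0(v_1)\geq v_1^2/(4M_3)$ for all $v$.

Now fix $t\in(0,1)$ and put $v^\delta:=L_\delta^{-1}u^{t\delta}$. By (\ref{two}), $H_0^\delta(v^\delta)\leq M_1t^q$, so $v^\delta$ is bounded by (\ref{coer}). A cluster point $v$ satisfies $|v_1|=t$ by (\ref{norm}), and $H_0(v)\leq M_1t^q$ by (F3). Thus $t^2\leq4M_1M_3t^q$ for all $t\in(0,1)$, which is impossible because $q>2$. Write $b$ for the common vector.

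\smallskip\noindent\textbf{Step 5.} \emph{The contradiction.}
For $R>0$, consider the compact sets
\[
V_R:=[\tfrac13,\tfrac23]\times[-R,R]^{n-1},\qquad Y_R:=\partial H_0(V_R)+\B_n .
\]
By (\ref{dual}), each $y\in\partial H_0(V_R)$ satisfies $y_1+b'\tilde y\in\partial\gamma_0([\frac13,\frac23])$. So $|y_1+b'\tilde y|$ has a bound on $Y_R$ that does not depend on $R$. By (\ref{primal}), the first coordinate of any element of $\partial\varphi_l(y)$ lies in $\partial\gamma_l^*(y_1+b'\tilde y)$. For $y\in Y_R$, its absolute value is thus at most a constant $\Lambda$ independent of $R$ and $l$.

Fix $R$ and apply (F4) twice. For small $\delta$, the vectors $w=\nabla\varphi_l^\delta(\nabla H_0^\delta(v))$, $v\in V_R$, stay in a bounded set and satisfy $|w_1|\leq\Lambda+1$. By (\ref{norm}), eventually $\|L_\delta w\|\leq(\Lambda+2)\delta$ for all of them. Hence $L_\delta V_R\subseteq U_0(\rho(\Lambda+2)\delta)$ by (\ref{chain}), and (\ref{dens}) gives
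\[
\tfrac13(2R)^{n-1}=\vol V_R\leq M\rho^\kappa(\Lambda+2)^\kappa .
\]
This is false for large $R$.
\end{proof}

\section{Sufficient conditions for generic isolated efficiency}

\begin{theorem}[Generic MOQ]\label{suf}
Let $f\in\mathcal K^\alpha$ and suppose that (\ref{thr}) holds.

$(i)$ For almost every $C$, the matrix $Df^C(x)$ has rank $n$ at every $x\in\R^n$.

$(ii)$ If $\alpha<1$, $K\subset\R^n$ is compact and $\mathcal N$ is a bounded open set of matrices, then
\[
\vol\Big\{C\in\mathcal N\;\Big|\;\min_{x\in K}\sigma(Df^C(x))\leq t\Big\}=O\big(t^{m-\kappa(\alpha)}\big)\qquad(t\downarrow0).
\]
\end{theorem}

\begin{proof}
Since $\alpha_*<1$ and $\mathcal K^1\subset\mathcal K^{\alpha_*}$, we may assume $\alpha<1$, so that $\kappa(\alpha)\leq m$. Let $\Sigma$ be the set of $p\times n$ matrices of rank less than $n$. In such a matrix, some column is a combination of the others with coefficients in $[-1,1]$. A bounded part of $\Sigma$ is therefore covered by $n$ Lipschitz images of a cube of dimension $(p+1)(n-1)=pn-m$. Its $r$-neighborhood thus has volume $O(r^m)$. Also $\operatorname{dist}(\Xi,\Sigma)\leq\sigma(\Xi)$, because $\Xi-\Xi dd'\in\Sigma$ whenever $\|d\|=1$.

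It follows that, for every $A\subseteq Df(K)$ of diameter at most $r\leq1$, the set
\[
\{C\in\mathcal N\mid\sigma(\Xi+C)\leq r\text{ for some }\Xi\in A\}
\]
has outer measure $O(r^m)$, uniformly in $A$. Theorem \ref{jac}$(i)$ now gives $(ii)$. By Theorem \ref{jac}$(ii)$, $\mathcal H^m(Df(K))=0$, so $Df(K)$ has countable covers with diameters at most $r_k$ and $\sum_kr_k^m$ arbitrarily small. Hence the matrices $C\in\mathcal N$ for which $Df^C$ loses rank somewhere on $K$ form a null set. Exhausting both spaces by countably many $K$ and $\mathcal N$ proves $(i)$.
\end{proof}

\begin{theorem}[Characterization of generic isolated efficiency]\label{main}
For $n,p\geq2$ and $0<\alpha\leq1$, condition (\ref{thr}) is equivalent to each of the following statements.

$(i)$ For every problem with $f\in\mathcal K^\alpha$ and almost every $C$, $(P_C)$ satisfies the MOQ at all feasible points.

$(ii)$ For every such problem and almost every $C$, the strong and the perturbed KKT conditions of $(P_C)$ hold at the same points.

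$(iii)$ For every such problem and almost every $C$, the proper efficient and the isolated efficient solutions of $(P_C)$ coincide.

\noindent The equivalences remain true with ``a dense set of $C$'' in place of ``almost every $C$''.
\end{theorem}

\begin{proof}
Under (\ref{thr}), Theorem \ref{suf} gives $(i)$. If $\widehat x$ minimizes $\lambda'f^C$ on $S$, then $-Df^C(\widehat x)'\lambda\in N(S,\widehat x)$. So Lemma \ref{basic}, applied to $(P_C)$, gives $(ii)$ and $(iii)$. If (\ref{thr}) fails, Theorem \ref{nec} shows that all three properties fail on an open set of matrices.
\end{proof}

The exceptional set in Theorem \ref{suf}$(i)$ depends only on $f$, so it serves for all constraint systems at once. When $S$ is compact and $\alpha_*<\alpha<1$, there is also a quantitative conclusion. Outside a subset of $\mathcal N$ of measure $O(t^{m-\kappa(\alpha)})$, every minimizer of $\lambda'f^C$ on $S$, for every $\lambda\in\R^p_{++}$ with $\sum_i\lambda_i=1$, is isolated efficient with constant $t\min_i\lambda_i/\sqrt p$.

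\begin{example}
In the plane, $\alpha_*=1/(2p-5)$. With four objectives, the properties in Theorem \ref{main} hold exactly for $\alpha\geq1/3$, whereas the classical count requires $\alpha>2/3$. For $\alpha<1/3$, Lemma \ref{fill} gives three convex functions on $\R^2$ whose Jacobian set has dimension at least $3$. Thus the bound of \cite{FPR} does not extend to vector-valued DC mappings.
\end{example}

\section{Density of isolated efficient values}

Smoothness plays no role if we only wish to approximate efficient values by isolated ones. Let $\mathcal F(C)$ be the image under $f^C$ of the efficient set of $(P_C)$.

\begin{theorem}[Density without smoothness]
Let the objectives be arbitrary finite convex functions, let $S$ be compact, and let $p\geq n+1$. For almost every $C$, the values of the isolated efficient solutions of $(P_C)$ are dense in $\mathcal F(C)$. The statement is false for every $p\leq n$.
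\end{theorem}

\begin{proof}
For $\lambda\in\R^p_{++}$ and $w\in\R^n$, let $x=x(\lambda,w)$ minimize $\lambda'f+\frac12\|\cdot-w\|^2$ on $S$. This point is a locally Lipschitz function of $(\lambda,w)$, by strong convexity and the Lipschitz continuity of $f$ on $S$. Given also $c_1,\ldots,c_{p-1}$, define $c_p$ by $C'\lambda=x-w$. Then
\[
\Psi(\lambda,w,c_1,\ldots,c_{p-1}):=\big(C,\,f^C(x)-\lambda\big)
\]
is a locally Lipschitz map from an open subset of $\R^{pn+p}$ to $\R^{pn+p}$.

Let $\mathcal B$ be the set of parameters for which $x$ is not isolated efficient for $(P_C)$. It is Borel, because isolation with a fixed constant is a closed condition. For fixed $(\lambda,w)$, there are $\xi_i\in\partial f_i(x)$ with $w-x-\sum_i\lambda_i\xi_i\in N(S,x)$, that is, $-\sum_i\lambda_i(\xi_i+c_i)\in N(S,x)$. Since $p-1\geq n$, the vectors $\xi_i+c_i$, $i<p$, span $\R^n$ for almost all $c_1,\ldots,c_{p-1}$. By Lemma \ref{basic}$(ii)$ and Fubini's theorem, $\mathcal B$ is null, and hence so is $\Psi(\mathcal B)$. Thus, for almost every $C$, the set $A_C:=\{a\in\R^p\mid(C,a)\notin\Psi(\mathcal B)\}$ is dense.

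Fix such a $C$. Let $\widehat x$ minimize $\widehat\lambda'f^C$ on $S$, where $\widehat\lambda\in\R^p_{++}$, and put $\widehat z:=f^C(\widehat x)$. Then $\widehat z$ is the projection of $\widehat z-\widehat\lambda$ onto the closed convex set $Y:=f^C(S)+\R^p_+$. Take $a\in A_C$ close to $\widehat z-\widehat\lambda$. Its projection $z$ onto $Y$ is close to $\widehat z$, and $\lambda:=z-a\in\R^p_{++}$. As $z$ minimizes $\lambda'y$ over $y\in Y$, we have $z=f^C(x)$ for some minimizer $x$ of $\lambda'f^C$ on $S$. With $w:=x-C'\lambda$, we get $x=x(\lambda,w)$ and $(C,a)=\Psi(\lambda,w,c_1,\ldots,c_{p-1})$. So $x$ is isolated efficient.

It remains to approximate efficient values by proper efficient ones. In a compact convex subset of $\R^p$, the minimizers of strictly positive linear forms are dense in the set of minimal points \cite{ABB}. Apply this to $\operatorname{conv}f^C(S)$. Each of its points is componentwise at least some point of $f^C(S)$. Hence its minimal points form $\mathcal F(C)$, and those minimizers are the proper efficient values.

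For $p\leq n$, take $f_i(x)=\|x\|^2$ and $S=n\B_n$. For small $C$, every proper efficient solution is interior to $S$. There $F_*$ is the convex hull of at most $n$ points, so it has empty interior. By Lemma \ref{basic}$(i)$, $(P_C)$ has no isolated efficient solution.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABB} Arrow, K.J., Barankin, E.W., Blackwell, D.: Admissible points of convex sets. In: Contributions to the Theory of Games II, 87--91. Princeton University Press (1953)

\bibitem{EG} Evans, L.C., Gariepy, R.F.: Measure Theory and Fine Properties of Functions. CRC Press (1992)

\bibitem{FPR} Fu, J.H.G., Pokorn\'y, D., Rataj, J.: Kinematic formulas for sets defined by differences of convex functions. Adv. Math. 311 (2017). arXiv:1505.03388

\bibitem{GEO} Geoffrion, A.M.: Proper efficiency and the theory of vector maximization. J. Math. Anal. Appl. 22, 618--630 (1968)

\bibitem{GLP} Georgiev, P.G., Luc, D.T., Pardalos, P.M.: Robust aspects of solutions in deterministic multiple objective linear programming. European J. Oper. Res. 229, 29--36 (2013)

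\bibitem{GGR} Ginchev, I., Guerraggio, A., Rocca, M.: Isolated minimizers and proper efficiency for $C^{0,1}$ constrained vector optimization problems. J. Math. Anal. Appl. 309, 353--368 (2005)

\bibitem{GK} Goberna, M.A., Kanzi, N.: Optimality conditions in convex multiobjective SIP. Math. Program. 164 (2017). arXiv:1608.03115

\bibitem{HAM} Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., Teramoto, H.: Topology of Pareto sets of strongly convex problems. SIAM J. Optim. 30 (2020). arXiv:1904.03615

\bibitem{ICH} Ichiki, S.: A refined transversality theorem on linear perturbations and its applications. arXiv:2101.00854

\bibitem{MAT} Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)

\bibitem{MIN} Minty, G.J.: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341--346 (1962)

\bibitem{MOO} Mooney, C.: Partial regularity for singular solutions to the Monge-Amp\`ere equation. Comm. Pure Appl. Math. 68, 1066--1084 (2015)

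\bibitem{DCM} On manifolds with delta-convex regularity. Preprint, arXiv:2612.41362

\bibitem{RS} Rahimi, M., Soleimani-damaneh, M.: Characterization of the norm-based robust solutions in vector optimization. arXiv:1906.06656

\bibitem{ROC} Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{RW} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer (1998)

\bibitem{W35} Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. 1, 514--517 (1935)

\bibitem{W36} Whitney, H.: Differentiable manifolds. Ann. of Math. 37, 645--680 (1936)

\bibitem{ZSK} Zamani, M., Soleimani-damaneh, M., Kabgani, A.: Robustness in nonsmooth nonlinear multi-objective programming. European J. Oper. Res. 247, 370--378 (2015)

\end{thebibliography}

\end{document}
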